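# Minimax M-estimation of the autoregression function of a Markov random field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust regression of a lattice variable on $d$ surrounding variables, from one realization of a Markov random field on $\mathbb Z^N$. The field takes values in $[0,1]$, the regressors include all Markov neighbours, and the one-site conditional density is positive, $\beta$-Hölder and the same at every site. We prove that the pointwise minimax $L_p$ risk on $n$ sites has exact order $n^{-\beta/(2\beta+\omega-1)}$ for all $\beta>0$ and $1\le p<\infty$, where $\omega\ge2$ is the size of the largest clique. For nearest-neighbour fields this is the univariate rate $n^{-\beta/(2\beta+1)}$, in every lattice dimension. No additivity, stationarity or mixing is assumed. We also attain the minimax uniform rate without knowing the graph or the smoothness (within a given range), and we construct an asymptotically normal pivot. Without the Markov property, no estimator improves on the $d$-dimensional rate.

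*Keywords:* Spatial autoregression, Markov random field, Robust estimation, Minimax rate, Curse of dimensionality.

*2020 MSC:* 62G08, 62G35, 62M40, 62C20.

## 1 Introduction

Gridded data occur in field trials, remote sensing and image analysis. A basic task is to predict the value at a site from the values around it; see Besag (1974) and Guyon (1995). The nonparametric theory goes back to Tran (1990). Kernel regression and prediction for mixing fields were developed by Biau and Cadre (2004), Hallin et al. (2004) and Carbon et al. (2007), and kernel resampling by Levina and Bickel (2006). Robust versions, built on the M-estimators of Huber (1964), were studied by Gheriballah et al. (2010) and, in $L_p$ norm, by Gheriballah and Rouane (2014).

With $n$ sites, $d$ regressors and smoothness $\beta$, kernel smoothing leads to the rate $n^{-\beta/(2\beta+d)}$. The nearest neighbours of a site in the plane already give $d=4$. Gao et al. (2006) identified this curse of dimensionality as a main obstacle to nonparametric spatial statistics. They and Lu et al. (2007) therefore estimate additive approximations, although, as Gao et al. observe, additivity conflicts with the Markov property.

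Our purpose is to show that the Markov property itself lowers the dimension, and to determine by exactly how much. Consider $[0,1]$-valued Markov fields with a common positive $\beta$-Hölder conditional density. We prove that the conditional mean, quantiles and Huber location given the neighbours all have minimax rate
$$n^{-\beta/(2\beta+\omega-1)},$$
where $\omega$ is the size of the largest clique. For $\beta=2$ the comparison is as follows.

| Neighbourhood | $d$ | $\omega$ | Kernel rate | Minimax rate |
|---|---|---|---|---|
| 4 nearest sites in $\mathbb Z^2$ | 4 | 2 | $n^{-1/4}$ | $n^{-2/5}$ |
| 6 nearest sites in $\mathbb Z^3$ | 6 | 2 | $n^{-1/5}$ | $n^{-2/5}$ |
| 8 nearest sites in $\mathbb Z^2$ | 8 | 4 | $n^{-1/6}$ | $n^{-2/7}$ |

The upper bound needs no mixing condition, so it also holds in the presence of phase transitions.

The closest results known to us concern independent samples. Stone (1985) obtained the univariate rate for additive regression. Stone (1994) obtained the $L_2$ rate $n^{-\beta/(2\beta+\omega)}$ for log-densities and conditional log-densities with interactions of order $\omega$. Vandermeulen et al. (2024) showed that $\omega$ governs the $L_1$ rate for positive Lipschitz Markov densities. Here there is a single dependent realization, the regression function need not be a sum of low-order terms, and the effective dimension is $\omega-1$, one less than those density bounds would give.

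Several of our tools are classical. The clique expansion is the Hammersley–Clifford theorem, and the use of a sparse set of sites is the coding method of Besag (1974). For parametric inference on Gibbs fields without mixing, see Comets and Janžura (1998) and Chatterjee (2007). Correcting a pilot on fresh data so that its error enters quadratically is a standard semiparametric device; see Bickel (1982) and, for function-valued targets, Kennedy (2023). We combine these tools with a likelihood-ratio weighting that makes the estimating equation a sum of clique terms to first order, and with smoothing weights that are stable at every smoothness level.

Section 2 defines the model and the estimator, and Section 3 lists the assumptions. The theorems are in Section 4, and the lemmas behind them are proved in the Appendix.

## 2 The model

Let $(Y_i)_{i\in\mathbb Z^N}$ be a $[0,1]$-valued random field observed on $I_{\mathbf n}=\{i:1\le i_k\le n_k,\ k=1,\dots,N\}$. Put $n=n_1\cdots n_N$. The phrases "$n\to\infty$" and "$n$ large" refer to $\min_k n_k$. Fix a finite window $W\subset\mathbb Z^N\setminus\{0\}$ with $d$ elements, and set
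$$X_i=(Y_{i+j})_{j\in W}\in[0,1]^d .$$
Let $f(y|x)$ be the conditional density of $Y_i$ given $X_i=x$. Given a score $\psi$, the target $\theta_x$ is the zero in $t\in[0,1]$ of
$$\Psi(x,t)=\int_0^1\psi(y,t)f(y|x)\,dy .$$

Let $V=-V$ be a nonempty subset of $W$. Sites $i,j$ are *adjacent* if $i-j\in V$, and a *clique* is a set of pairwise adjacent sites. Let $\omega$ be the largest size of a clique, and put
$$\kappa=\omega-1\in\{1,\dots,d\}.$$
The estimator does not use $V$. It depends on a polynomial degree $\ell\ge0$ and one tuning parameter $D\ge1$.

**Sites.** Let $\rho=\max_{j\in W}\|j\|_\infty$, and let $S$ be the set of $i\in(2\rho+1)\mathbb Z^N$ such that $i+\{-\rho,\dots,\rho\}^N\subset I_{\mathbf n}$. These cubes are disjoint, and $|S|\asymp n$. With $J=\lceil\log n\rceil$, split $S$ deterministically into groups $G_0,\dots,G_J,G_*$, where $|G_k|\asymp n/\log n$ and $|G_*|\asymp n$.

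**Weights.** For $u\ge1$, the *$u$-partition* divides $[0,1]$ into $2^{\lfloor\log_2u\rfloor}$ equal intervals. Products of these intervals are called *$u$-cubes*. Let $\mathcal P_u$ be the space of piecewise polynomials of degree at most $\ell$ on this partition, and let $K_u(y,s)$ be the kernel of the orthogonal projection of $L_2[0,1]$ onto $\mathcal P_u$.

Let $\mathcal E_u$ be the span of the constants and the functions
$$x\mapsto\prod_{j\in A}v_j(x_j),\qquad \emptyset\ne A\subset W,\quad v_j\in\mathcal P_{u^{1/|A|}} .$$
Thus each set of coordinates receives about $u$ cells. The spaces $\mathcal E_u$ increase with $u$.

For $G\subset S$, the *$(G,u)$-weights* are functions $a_i\in\mathcal E_u$, $i\in G$, that minimize
$$\sup_x\sum_{i\in G}|a_i(x)|+\frac{|G|}{u}\max_{i\in G}\|a_i\|_\infty \tag{2.1}$$
subject to
$$\sum_{i\in G}a_i(x)v(X_i)=v(x)\qquad\text{for all } v\in\mathcal E_u,\ x\in[0,1]^d. \tag{2.2}$$
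This is a finite-dimensional convex problem. We choose a solution measurably from $(X_i)_{i\in G}$, and put $a_i=0$ if (2.2) is infeasible.

**Pilot density.** Divide each axis into $J$ equal intervals, and let $Q(x)$ and $Q(y)$ be the resulting cells containing $x$ and $y$. Start from the histogram
$$f_0(y|x)=\frac{1+J\,\#\{i\in G_0:X_i\in Q(x),\,Y_i\in Q(y)\}}{1+\#\{i\in G_0:X_i\in Q(x)\}} .$$
For $k=1,\dots,J$, let $a_i^k$ be the $(G_k,\sqrt D)$-weights, and define
$$\eta_k(y,x)=\sum_{i\in G_k}a_i^k(x)\left\{\int_0^1K_{\sqrt D}(y,s)\log f_{k-1}(s|X_i)\,ds+\frac{K_{\sqrt D}(y,Y_i)}{f_{k-1}(Y_i|X_i)}\right\}, \tag{2.3}$$
$$f_k(y|x)=e^{\eta_k(y,x)}\Big/\int_0^1e^{\eta_k(s,x)}ds .$$
The pilot is $\tilde f=f_J$.

**M-estimator.** Let $a_i$ be the $(G_*,D)$-weights, and put
$$w_i(x)=a_i(x)\frac{\tilde f(Y_i|x)}{\tilde f(Y_i|X_i)},\qquad \hat\Psi(x,t)=\frac{\sum_{i\in G_*}w_i(x)\psi(Y_i,t)}{\sum_{i\in G_*}w_i(x)} . \tag{2.4}$$
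Ratios with zero denominator are set to $0$. The estimator $\hat\theta_x=\hat\theta_x^D$ is the smallest minimizer of $|\hat\Psi(x,t)|$ over $t\in\mathcal T=\{0,1/n,\dots,1\}$.

This has the form of a kernel M-estimator, but it also uses sites where $X_i$ is far from $x$. The likelihood ratio in (2.4) transfers the response at such a site from $X_i$ to $x$. The weights $a_i(x)$ cancel the first-order error of this transfer.

## 3 Assumptions

For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $\|F\|_{C^\beta}$ be the largest supremum norm of a derivative of $F$ of order at most $r$, plus the largest $(\beta-r)$-Hölder seminorm of a derivative of order $r$.

**(H1)** For every $i$, the conditional law of $Y_i$ given all the other variables has density $f(\cdot|X_i)$. The function $f$ is the same for all $i$ and depends on $x$ only through $(x_j)_{j\in V}$.

**(H2)** $\|\log f\|_{C^\beta}\le L$ on $[0,1]^{1+d}$, where $L>0$.

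**(H3)** The score $\psi:[0,1]^2\to[-1,1]$ is measurable and nonincreasing in $t$. Moreover:

(i) for some $\gamma>0$ and all $s<t$,
$$\gamma(t-s)\le\int\{\psi(y,s)-\psi(y,t)\}\,dy\le (t-s)/\gamma;$$

(ii) $\int\psi(y,0)q(y)\,dy\ge0\ge\int\psi(y,1)q(y)\,dy$ for every density $q$ with $|\log q|\le L$;

(iii) $\inf_t\int\psi(y,t)^2dy>0$.

We write $\mathcal M=\mathcal M(\beta,L,V)$ for the set of laws satisfying (H1) and (H2). By (H2) and (H3), $\theta_x$ exists, is unique, and satisfies
$$\gamma e^{-L}|t-\theta_x|\le|\Psi(x,t)|\le\gamma^{-1}e^{L}|t-\theta_x| . \tag{3.1}$$

Condition (H3) holds for the mean, for Huber's score, and for the quantile scores $\alpha-\mathbf 1\{y\le t\}$ with $0<\alpha<1$.

The constant $L$ is arbitrary. For $L$ large enough, the class therefore includes every Gibbs state of the nearest-neighbour model
$$f(y|x)\propto\exp\Big\{b(2y-1)\sum_j(2x_j-1)\Big\},$$
which has a phase transition for $N\ge2$ and large $b$ (Griffiths, 1969).

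A real-valued field, with arbitrarily heavy tails, is covered if a known increasing transformation of it satisfies (H1) and (H2). Dependent Gaussian fields are not covered, since their interactions are unbounded.

In the upper bounds we assume, for a fixed $\tau\in(0,1/2)$,
$$\beta\le\ell+1,\qquad n^\tau\le D\le n^{1-\tau}. \tag{3.2}$$
The positive constants $c,C$ may change from line to line. They may depend on $W,\ell,L,\psi,p,\tau$ and, in the lower bounds only, on $\beta$. They are not uniform in $d$. An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$, uniformly over $\mathcal M$ and $D$.

## 4 Main results

Throughout, $1\le p<\infty$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

### 4.1 Convergence in $L_p$ norm

**Theorem 4.1.** *Assume (H1)–(H3) and (3.2). For $n$ large,*
$$\sup_{\mathcal M}\ \sup_{x\in[0,1]^d}\|\hat\theta_x-\theta_x\|_p\le C\Big(D^{-\beta/\kappa}+\sqrt{D/n}\Big).$$
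*In particular, $D=n^{\kappa/(2\beta+\kappa)}$ gives the bound $Cn^{-\beta/(2\beta+\omega-1)}$.*

**Proof.** Put
$$\hat s(x)=\sum_{i\in G_*}w_i(x),\qquad U(x,t)=\sum_{i\in G_*}w_i(x)\{\psi(Y_i,t)-\Psi(x,t)\},$$
so that $\hat\Psi-\Psi=U/\hat s$ when $\hat s\neq0$. Suppose that $\hat s(x)\ge1/2$, and take $t_0\in\mathcal T$ within $1/n$ of $\theta_x$. The definition of $\hat\theta_x$ gives $|\Psi(x,\hat\theta_x)|\le|\Psi(x,t_0)|+4\max_{t\in\mathcal T}|U(x,t)|$. By (3.1),
$$|\hat\theta_x-\theta_x|\le C\Big(\max_{t\in\mathcal T}|U(x,t)|+\frac1n\Big)\qquad\text{if }\hat s(x)\ge\tfrac12 . \tag{4.1}$$
We control the right side with five lemmas, proved in the Appendix.

**Lemma 4.1.** *Assume (H1) and (H2).*

*(i) For finite $B\subset\mathbb Z^N$, given any collection of variables outside $B$, the vector $(Y_j)_{j\in B}$ has a density between $e^{-L|B|}$ and $e^{L|B|}$.*

*(ii) For $G\subset S$, the vectors $X_i$, $i\in S$, are measurable with respect to $\mathcal F_G=\sigma(Y_j:j\notin G)$. Given $\mathcal F_G$, the $Y_i$, $i\in G$, are independent with densities $f(\cdot|X_i)$.*

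*(iii) The function $\eta(y,x)=\log f(y|x)-\log f(0|x)$ has a decomposition*
$$\eta(y,x)=\sum_{A\subset W,\ |A|\le\kappa}\eta_A(y,x_A),\qquad \|\eta_A\|_{C^\beta}\le C.$$

**Lemma 4.2.** *Assume (H1), (H2) and $\beta\le\ell+1$. Let $G\subset S$ have size $m\ge cn/\log n$, and let $1\le u\le n^{1-\tau}$. With overwhelming probability, the $(G,u)$-weights satisfy (2.2) and, for all $x$ and $y$,*
$$\sum_i|a_i(x)|\le C,\qquad \max_i|a_i(x)|\le \frac{Cu}m,\qquad \frac{cu}m\le\sum_ia_i(x)^2\le\frac{Cu}m, \tag{4.2}$$
$$\Big|\sum_ia_i(x)\eta(y,X_i)-\eta(y,x)\Big|\le Cu^{-\beta/\kappa}. \tag{4.3}$$

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, with overwhelming probability,*
$$\|\log\tilde f-\log f\|_\infty\le Ce_n,\qquad e_n:=D^{-\beta/(2\kappa)}+\sqrt{D/n}\,\log^2n .$$

Let $\Omega_n$ be the event on which the conclusions of Lemma 4.3, and of Lemma 4.2 for $(G_*,D)$, hold. It belongs to $\mathcal F_{G_*}$. Write $E_*$ for conditional expectation given $\mathcal F_{G_*}$.

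**Lemma 4.4.** *For $n$ large, on $\Omega_n$ and for all $x,t$,*
$$|E_*U(x,t)|\le Ce_n^2,\qquad |E_*\hat s(x)-1|\le Ce_n .$$
*The $i$th summand of $U(x,t)$ has conditional mean at most $Ce_n|a_i(x)|$ in absolute value.*

**Lemma 4.5.** *For $n$ large, the following hold on $\Omega_n$.*

*(i) For every $x$, $\ E_*\max_{t\in\mathcal T}|U(x,t)-E_*U(x,t)|^p\le C(D/n)^{p/2}$.*

*(ii) For each fixed $M$, with conditional probability at least $1-n^{-M}$,*
$$\sup_x\Big\{|\hat s(x)-E_*\hat s(x)|+\max_{t\in\mathcal T}|U(x,t)-E_*U(x,t)|\Big\}\le C_M\sqrt{D\log n/n}.$$

By (3.2), $e_n\to0$ and
$$e_n^2\le2D^{-\beta/\kappa}+o\big(\sqrt{D/n}\big). \tag{4.4}$$
The lemmas show that $\Omega_n\cap\{\inf_x\hat s(x)\ge1/2\}$ has probability $1-O(n^{-p})$. On this event we use (4.1), (4.4) and Lemmas 4.4 and 4.5(i). Off it we use $|\hat\theta_x-\theta_x|\le1$, which contributes $O(1/n)$ to the $L_p$ norm. ∎

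### 4.2 Lower bounds

Let $\mathcal M'$ be the class of stationary $[0,1]$-valued fields for which the conditional density of $Y_0$ given $X_0$ satisfies (H2). Condition (H1) is not imposed on $\mathcal M'$.

**Theorem 4.2.** *Assume (H3). For $n$ large and every $x\in[0,1]^d$, with infima over all estimators based on $(Y_i)_{i\in I_{\mathbf n}}$,*
$$\inf_{T}\sup_{\mathcal M}E|T-\theta_x|\ge c\,n^{-\beta/(2\beta+\kappa)}, \tag{4.5}$$
$$\inf_{T}\sup_{\mathcal M}E\sup_{x'}|T_{x'}-\theta_{x'}|\ge c\,(\log n/n)^{\beta/(2\beta+\kappa)}, \tag{4.6}$$
$$\inf_{T}\sup_{\mathcal M'}E|T-\theta_x|\ge c\,n^{-\beta/(2\beta+d)}. \tag{4.7}$$
*The first two bounds remain true when $\mathcal M$ is restricted to stationary fields.*

Theorem 4.1 and (4.5) determine the pointwise minimax $L_p$ risk up to constants. By (4.7), the gain over the $d$-dimensional rate comes from the Markov property.

**Proof.** Let $P_0$ be the law of independent uniform variables. It belongs to both classes, and its regression function is a constant $\theta^\circ$. We compare it with the following fields.

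**Lemma 4.6.** *Let $\emptyset\ne A\subset W$ and $\xi\in[0,1]^d$. Let $\epsilon,h>0$ be sufficiently small, and put $\delta=\epsilon h^\beta$. There is a law $P_\xi\in\mathcal M'$, which also belongs to $\mathcal M$ if $\{0\}\cup A$ is a clique, with the following properties. The constants do not depend on $\epsilon,h,\xi$.*

*(i) Under $P_\xi$, $|\theta_\xi-\theta^\circ|\ge c\delta$. If $\max_{j\in A}|x_j-\xi_j|\ge h$, then $|\theta_x-\theta^\circ|\le C\delta(h+\delta)$.*

*(ii) The laws of the observations satisfy $\mathrm{KL}(P_\xi,P_0)\le Cn\delta^2h^{|A|}$.*

Translate a largest clique so that it has the form $\{0\}\cup A$. Then $A\subset V$ and $|A|=\kappa$.

Take $\xi=x$ and $h=n^{-1/(2\beta+\kappa)}$. For small $\epsilon$, the divergence is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. The two targets differ by at least $c\delta$. Le Cam's two-point bound gives (4.5). The same argument with $A=W$ and $h=n^{-1/(2\beta+d)}$ gives (4.7).

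For (4.6), return to the clique. Take $h=(\log n/n)^{1/(2\beta+\kappa)}$ and the $M=\lfloor1/h\rfloor$ points $\xi=(kh,\dots,kh)$, $1\le k\le M$. By (i), their regression functions and the constant $\theta^\circ$ are pairwise $c\delta$ apart in supremum norm. For small $\epsilon$, each divergence is at most $C\epsilon^2\log n\le(\log M)/16$. Under these conditions, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the separation, with probability bounded away from zero, under one of the laws. ∎

### 4.3 Uniform convergence with unknown graph and smoothness

Fix $0<\beta_0\le\ell+1$, and let
$$\tau=\tfrac12\min\Big\{\frac1{2\ell+3},\frac{2\beta_0}{2\beta_0+d}\Big\}.$$
Let $\mathcal D$ be the set of powers of two in $[n^\tau,n^{1-\tau}]$, and put $s_D=\sqrt{D\log n/n}$. Following Lepski (1991), let $\hat D$ be the smallest $D\in\mathcal D$ such that
$$\sup_x|\hat\theta^D_x-\hat\theta^{D'}_x|\le\lambda s_{D'}\qquad\text{for all }D'\in\mathcal D,\ D'\ge D .$$

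**Theorem 4.3.** *Assume (H3), and let $\lambda$ be a sufficiently large constant, depending only on $W,\ell,\beta_0,L,\psi,p$. For every $\beta\in[\beta_0,\ell+1]$, every nonempty symmetric $V\subset W$, and $n$ large,*
$$\sup_{\mathcal M(\beta,L,V)}\Big\|\sup_x|\hat\theta_x^{\hat D}-\theta_x|\Big\|_p\le C\Big(\frac{\log n}n\Big)^{\beta/(2\beta+\omega-1)} .$$

By (4.6), this one estimator attains the minimax uniform rate on each of these classes.

**Proof.** Let $D^*$ be the smallest power of two with $D^{-\beta/\kappa}\le s_D$. Then $D^*\asymp(n/\log n)^{\kappa/(2\beta+\kappa)}$. The exponent lies in $[2\tau,1-2\tau]$, so $D^*\in\mathcal D$ for $n$ large.

Apply (4.1), (4.4) and Lemmas 4.4 and 4.5(ii) with $M=p+1$. With probability $1-O(n^{-p})$,
$$\sup_x|\hat\theta^D_x-\theta_x|\le C's_D\qquad\text{for all } D\in\mathcal D,\ D\ge D^*,$$
where $C'$ does not depend on $\beta$ or $V$. If $\lambda\ge2C'$, then $\hat D\le D^*$ on this event, and the error of $\hat\theta^{\hat D}$ is at most $(\lambda+C')s_{D^*}$. Off the event, the error is at most one. ∎

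### 4.4 Asymptotic normality

**Theorem 4.4.** *Assume (H1)–(H3), (3.2) and $D^{-\beta/\kappa}=o(\sqrt{D/n})$. Then, uniformly over $\mathcal M$ and $x$,*
$$\frac{\sum_{i\in G_*}w_i(x)\psi(Y_i,\theta_x)}{\big\{\sum_{i\in G_*}w_i(x)^2\psi(Y_i,\theta_x)^2\big\}^{1/2}}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).$$

Inverting this statistic gives confidence sets for $\theta_x$ that are asymptotically valid in every Gibbs state of the model.

**Proof.** Work conditionally on $\mathcal F_{G_*}$, on $\Omega_n$. The summands $\zeta_i=w_i(x)\psi(Y_i,\theta_x)$ of $U(x,\theta_x)$ are independent. The likelihood ratios in (2.4) are bounded above and below, so Lemma 4.4 and (H3)(iii) give
$$|\zeta_i|\le C|a_i(x)|,\qquad |E_*\zeta_i|\le Ce_n|a_i(x)|,\qquad E_*\zeta_i^2\ge c\,a_i(x)^2 .$$
By (4.2), $\sigma^2=\sum_i\mathrm{Var}_*\zeta_i\asymp D/n$ and $\max_i|\zeta_i|\le CD/n=o(\sigma)$. By Lemma 4.4 and (4.4), $\sum_iE_*\zeta_i=o(\sigma)$. The Berry–Esseen inequality shows that $\sum_i\zeta_i/\sigma$ is asymptotically standard normal.

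Also $E_*\sum_i\zeta_i^2=\sigma^2\{1+O(e_n^2)\}$ and $\mathrm{Var}_*\sum_i\zeta_i^2\le C(D/n)^3=o(\sigma^4)$. Hence $\sum_i\zeta_i^2/\sigma^2\to1$ in probability. All these bounds are uniform, and $P(\Omega_n)\to1$ uniformly. ∎

## 5 Appendix

We use Bernstein's inequality in the following form (Tropp, 2011, Theorem 1.2). Let $\zeta_i$ be martingale differences with values in the symmetric $q\times q$ matrices. Suppose that $\|\zeta_i\|\le b$ and $\|\sum_iE(\zeta_i^2|\text{past})\|\le v$. Then, for $\nu>0$,
$$P\Big(\Big\|\sum_i\zeta_i\Big\|>\sqrt{2v\nu}+b\nu\Big)\le2qe^{-\nu}. \tag{5.1}$$
With $\nu=\log^2n$ and $q$ polynomial in $n$, polynomially many such bounds hold together with overwhelming probability.

**Proof of Lemma 4.1.** (i) Given any collection of other variables, $Y_j$ has a density that is a conditional average of $f(\cdot|X_j)$. It therefore lies in $[e^{-L},e^L]$. Apply the chain rule over the sites of $B$.

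(ii) For $i\in S$, the set $i+W$ does not meet $S$, so $X_i$ is $\mathcal F_G$-measurable. For $i\in G$, the law of $Y_i$ given $\mathcal F_G$ and the other variables of $G$ is $f(\cdot|X_i)$. This law is $\mathcal F_G$-measurable, which proves conditional independence.

(iii) For a configuration $z$, put $F_i(z)=\log f(z_i|(z_{i+j})_{j\in W})$. Let $O_j$ be the operator that sets $z_j$ to $0$, and let $\nabla_j=\mathrm{Id}-O_j$. These operators commute.

Fix $i\ne j$ and condition on all the other sites. By (i), $(Y_i,Y_j)$ has a positive density $q$, with marginals $q_1,q_2$. Almost everywhere,
$$F_i=\log q-\log q_2(z_j),\qquad F_j=\log q-\log q_1(z_i).$$
Hence the alternating sum of $F_i-F_j$ over the corners of almost every rectangle in $(z_i,z_j)$ is zero. This sum is a continuous function of finitely many variables, and finite-dimensional laws have full support by (i). So it vanishes identically, and
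$$\nabla_i\nabla_jF_i=\nabla_i\nabla_jF_j .$$

Now $\eta=\nabla_0F_0$. Expanding $\prod_{j\in W}(\nabla_j+O_j)$ gives
$$\eta=\sum_{A\subset W}\eta_A,\qquad \eta_A=\prod_{j\in A}\nabla_j\prod_{j\in W\setminus A}O_j\ \nabla_0F_0 .$$
If $A$ contains some $j\notin V$, then $\eta_A=0$ because $\nabla_jF_0=0$. If $A$ contains distinct nonadjacent sites $j,k$, then $F_j$ does not depend on $z_k$. In that case
$$\nabla_k\nabla_j\nabla_0F_0=\nabla_j\nabla_0\nabla_kF_j=0,$$
and again $\eta_A=0$. Thus $\eta_A\neq0$ only if $\{0\}\cup A$ is a clique, which forces $|A|\le\kappa$. Each $\eta_A$ is a signed sum of $2^{|A|+1}$ restrictions of $\log f$, so the norm bound follows. ∎

**Proof of Lemma 4.2.** Let $\mathcal P^0_u$ be the mean-zero part of $\mathcal P_u$. The partitions are nested, so $\mathcal E_u$ is the orthogonal sum in $L_2[0,1]^d$ of the constants and the spaces $\bigotimes_{j\in A}\mathcal P^0_{u^{1/|A|}}$. Its reproducing kernel is therefore
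$$R(x,x')=1+\sum_{A\ne\emptyset}\prod_{j\in A}\big\{K_{u^{1/|A|}}(x_j,x_j')-1\big\}.$$
Let $\chi_u(s,s')$ indicate that $s$ and $s'$ lie in the same interval of the $u$-partition. Then $|K_u|\le C_0u\chi_u$ for some $C_0\ge1$, and
$$|R(x,x')|\le\bar R(x,x'):=1+\sum_{A\neq\emptyset}\prod_{j\in A}\big\{1+C_0u^{1/|A|}\chi_{u^{1/|A|}}(x_j,x'_j)\big\}.$$
We have $\bar R\le Cu$ and $\int\bar R(x,x')\,dx'\le C$. Also, $\bar R(x,\cdot)$ depends only on the $u$-cube containing $x$. From $R(x,x)\le Cu$ we obtain
$$\dim\mathcal E_u\le Cu,\qquad \|v\|_\infty\le C\sqrt u\,\|v\|_{L_2}\quad(v\in\mathcal E_u). \tag{5.2}$$

Order $G$, and let $q_i$ be the conditional density of $X_i$ given the preceding vectors $X_{i'}$. The sets $i+W$ are disjoint, so $c\le q_i\le C$ by Lemma 4.1(i). Define an operator on $\mathcal E_u$ by
$$Tv=\frac1m\sum_{i\in G}T_iv,\qquad T_iv=\frac{R(\cdot,X_i)\,v(X_i)}{q_i(X_i)} .$$
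For the $L_2$ inner product, $T_i$ is positive semidefinite, has norm at most $Cu$, and has conditional mean $\mathrm{Id}$. Its conditional second moment is therefore at most $Cu\,\mathrm{Id}$. Likewise, $\bar R(x,X_i)/q_i(X_i)$ lies in $[0,Cu]$ and has bounded conditional mean. By (5.1), with overwhelming probability,
$$\|T-\mathrm{Id}\|_{2\to2}\le n^{-\tau/3},\qquad \sup_x\frac1m\sum_{i\in G}\frac{\bar R(x,X_i)}{q_i(X_i)}\le C_1 . \tag{5.3}$$

Put $H=\mathrm{Id}-T$. The second bound gives $\|H\|_{\infty\to\infty}\le1+C_1$. This need not be small, but a fixed power of $H$ is. With $k=\lceil3/\tau\rceil$, (5.2) and (5.3) give
$$\|H^k\|_{\infty\to\infty}\le C\sqrt u\,n^{-k\tau/3}\le\tfrac12$$
for $n$ large. Consequently
$$T^{-1}=(\mathrm{Id}+H+\dots+H^{k-1})(\mathrm{Id}-H^k)^{-1}$$
satisfies $\|T^{-1}\|_{\infty\to\infty}\le C$.

The functions $a_i'=T^{-1}R(\cdot,X_i)/\{mq_i(X_i)\}$ satisfy (2.2), and $\|a_i'\|_\infty\le Cu/m$. For any signs $\sigma_i$, (5.3) gives $\|\sum_i\sigma_ia_i'\|_\infty\le C$. Hence $\sup_x\sum_i|a_i'(x)|\le C$.

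This family involves the unknown $q_i$, but it shows that (2.2) is feasible and that the minimum of (2.1) is at most $C$. The three upper bounds in (4.2) follow for the actual weights.

For the lower bound, fix $j\in W$ and apply (2.2) to $v(x')=\chi_u(x_j,x_j')$. Since $uv\le\bar R(x,\cdot)$, (5.3) gives $\sum_iv(X_i)\le Cm/u$. By the Cauchy–Schwarz inequality,
$$1=\Big(\sum_ia_i(x)v(X_i)\Big)^2\le \frac{Cm}u\sum_ia_i(x)^2 .$$

Finally, approximate each $\eta_A(y,\cdot)$, $1\le|A|\le\kappa$, by its Taylor polynomial on each $u^{1/|A|}$-cube. This gives $v\in\mathcal E_u$ with $\|\eta(y,\cdot)-v\|_\infty\le Cu^{-\beta/\kappa}$. Now (4.3) follows from (2.2) and (4.2). ∎

**Proof of Lemma 4.3.** Put $r_k=\|\log f_k-\log f\|_\infty$.

We begin with $r_0$. By Lemma 4.1(i) and (5.1), with overwhelming probability each of the $J^d$ histogram cells contains at least $c|G_0|J^{-d}$ of the $X_i$. Condition on $\mathcal F_{G_0}$ and apply (5.1) again. Among the $i\in G_0$ with $X_i\in Q(x)$, the proportion with $Y_i\in Q(y)$ is within $n^{-1/3}$ of its conditional mean, for all cells at once. By (H2), that mean is $J^{-1}\{f(y|x)+O(J^{-\min(\beta,1)})\}$. Hence, with overwhelming probability, $r_0$ is bounded by a deterministic sequence tending to zero.

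Now let $k\ge1$ and condition on $\mathcal F_{G_k}$. This fixes $f_{k-1}$ and the $a_i^k$. Suppose that $r_{k-1}\le1$ and that the conclusions of Lemma 4.2 hold for $(G_k,\sqrt D)$. Write $K=K_{\sqrt D}$. Then $\int K(y,s)\,ds=1$, $\int|K(y,s)|\,ds\le C$, and
$$\log f_{k-1}+f/f_{k-1}=\log f+1+O(r_{k-1}^2).$$
The expression in braces in (2.3) therefore has conditional mean
$$\int K(y,s)\eta(s,X_i)\,ds+\log f(0|X_i)+1+O(r_{k-1}^2).$$
Use (4.3) with $u=\sqrt D$, and then $\int K(y,s)\eta(s,x)\,ds=\eta(y,x)+O(D^{-\beta/2})$. Since $\kappa\ge1$,
$$E\{\eta_k(y,x)|\mathcal F_{G_k}\}=\log f(y|x)+c_k(x)+O\big(r_{k-1}^2+D^{-\beta/(2\kappa)}\big),$$
where $c_k(x)$ does not depend on $y$.

At a fixed $(y,x)$, the centred value of $\eta_k$ is a sum of independent terms. We have $|K|\le C\sqrt D$ and $\int K(y,s)^2ds\le C\sqrt D$. By (4.2), each term is at most $CD/|G_k|$ in absolute value, and the total variance is at most $CD/|G_k|$. By (5.1), the sum is at most $C\sqrt{D/n}\log^2n$ with overwhelming probability.

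On each $\sqrt D$-cube of $[0,1]^{1+d}$, this sum is a polynomial of degree at most $\ell$ in each variable. Its supremum there is at most a constant times its maximum over $(\ell+1)^{d+1}$ fixed interpolation nodes. A union bound thus makes the estimate uniform in $(y,x)$.

Normalization removes $c_k(x)$ and at most doubles the uniform error. With overwhelming probability, therefore,
$$r_{k-1}\le1\ \Longrightarrow\ r_k\le C_2(r_{k-1}^2+e_n),\qquad k=1,\dots,J,$$
for some $C_2\ge1$. For $n$ large, $r_0\le1/(8C_2)$ and $C_2e_n\le1/(16C_2)$. By induction, $r_k\le1/(8C_2)$ and $r_k\le r_{k-1}/8+C_2e_n$. Hence $r_J\le8^{-J}+2C_2e_n\le Ce_n$. ∎

**Proof of Lemma 4.4.** Put $\Delta(y,x)=\log f(y|x)-\log\tilde f(y|x)$, so that $\|\Delta\|_\infty\le Ce_n$. By Lemma 4.1(ii), every bounded $\varphi$ satisfies
$$E_*\Big[\frac{\tilde f(Y_i|x)}{\tilde f(Y_i|X_i)}\varphi(Y_i)\Big]=\int\varphi(y)f(y|x)\,e^{\Delta(y,X_i)-\Delta(y,x)}\,dy . \tag{5.4}$$
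For $\varphi=1$ this equals $1+O(e_n)$. Since $\sum_ia_i(x)=1$ and $\sum_i|a_i(x)|\le C$, the assertion on $\hat s$ follows.

Now take $\varphi(y)=\psi(y,t)-\Psi(x,t)$, for which $\int\varphi(y)f(y|x)\,dy=0$. Then (5.4) is $O(e_n)$, which is the assertion on the individual summands.

To get the sharper bound on their sum, write
$$\Delta(y,x')=\Gamma(y,x')+b(x'),\qquad \Gamma=\eta-\eta_J .$$
The function $b$ comes from the normalizing constants and can depend on all $d$ coordinates. It does not depend on $y$, so its integral against $\varphi f(\cdot|x)$ is zero. Expanding the exponential in (5.4) therefore gives
$$E_*U(x,t)=\int\varphi(y)f(y|x)\Big\{\sum_ia_i(x)\Gamma(y,X_i)-\Gamma(y,x)\Big\}dy+O(e_n^2).$$
For each $y$, $\eta_J(y,\cdot)$ belongs to $\mathcal E_{\sqrt D}\subset\mathcal E_D$. By (2.2), it contributes nothing to the braces. By (4.3), $\eta$ contributes at most $CD^{-\beta/\kappa}\le Ce_n^2$. ∎

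**Proof of Lemma 4.5.** On $\Omega_n$ we have $c\le\tilde f\le C$, so $|w_i(x)|\le C|a_i(x)|$.

(i) We may take $p\ge2$. Let $\sigma_i$ be independent random signs. By symmetrization, it suffices to bound the $L_p$ norm of
$$\max_t\Big|\sum_i\sigma_iw_i(x)\{\psi(Y_i,t)-\Psi(x,t)\}\Big|$$
with the data held fixed. Write $\psi(Y_i,t)=-1+\int_{-1}^1\mathbf 1\{\psi(Y_i,t)>s\}\,ds$. The maximum is then at most
$$2\Big|\sum_i\sigma_iw_i(x)\Big|+\int_{-1}^1\max_t\Big|\sum_{i:\,\psi(Y_i,t)>s}\sigma_iw_i(x)\Big|\,ds .$$
For fixed $s$, the index sets decrease with $t$. The inner sums are thus partial sums for a suitable ordering of $G_*$. The inequalities of Minkowski, Doob and Khintchine bound the $L_p$ norm by $C\{\sum_iw_i(x)^2\}^{1/2}\le C\sqrt{D/n}$.

(ii) Since $|\Psi|\le1$, it suffices to bound
$$Z_\varphi(x)=\sum_i\big[w_i(x)\varphi(Y_i)-E_*\{w_i(x)\varphi(Y_i)\}\big]$$
for $\varphi=1$ and for $\varphi=\psi(\cdot,t)$, $t\in\mathcal T$. At fixed $x$, the terms and the total variance are at most $CD/n$. Apply (5.1) with $\nu=(M+3d+2)\log n$. This gives the required bound, for all these $\varphi$, on a net of $O(n^{3d})$ points with mesh $n^{-3}$ inside each $D$-cube.

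On a $D$-cube, $a_i(x)$ and $\log\tilde f(y|x)-\log\tilde f(0|x)$ are bounded polynomials in $x$ of bounded degree. Their gradients are therefore at most $CD$. Exponentiating and normalizing gives the same bound for $\tilde f(y|x)$. Hence $Z_\varphi$ is $Cn^2$-Lipschitz on each cube, and passing from the net to all $x$ costs $O(1/n)$. ∎

**Proof of Lemma 4.6.** The function $\psi(\cdot,\theta^\circ)$ has integral zero and is not null, by (H3)(iii). So there is a smooth $g$ with
$$|g|\le1,\qquad \int g=0,\qquad c_g:=\int g(y)\psi(y,\theta^\circ)\,dy>0 .$$
Let $b:\mathbb R\to[0,1]$ be smooth and supported in $[-1/2,1/2]$, with $b(0)=1$. Put
$$b_\xi(x)=\prod_{j\in A}b\Big(\frac{x_j-\xi_j}h\Big),\qquad \Phi_i(z)=\delta\,g(z_i)\,b_\xi\big((z_{i+j})_{j\in W}\big).$$
A bounded, translation-invariant potential of finite range on $[0,1]^{\mathbb Z^N}$ has a stationary Gibbs measure (Georgii, 2011, Chapters 4 and 5). Let $P_\xi$ be one for $(\Phi_i)$. Thus, for finite $B$, the density of $(Y_j)_{j\in B}$ given the other sites is proportional to the exponential of the sum of those $\Phi_i$ that involve a site of $B$.

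*Membership.* Each $\Phi_i$ has $C^\beta$ norm at most $C\epsilon$. For $B=\{0\}\cup W$, the conditional density just described is therefore within $C\epsilon$ of $1$ in $C^\beta$, whatever the outside configuration. Averaging gives the same bound for the density of $(Y_0,X_0)$, and then for that of $X_0$. So (H2) holds for small $\epsilon$, and $P_\xi\in\mathcal M'$.

Given all other sites, $Y_0$ has density proportional to $e^{H}$, where
$$H=\Phi_0+\sum_{j\in A}\Phi_{-j}.$$
If $\{0\}\cup A$ is a clique, $H$ involves only sites of $\{0\}\cup V$. Then (H1) holds, and $P_\xi\in\mathcal M$.

*Proof of (i).* We have $|H|\le C\delta$. For $j\in A$, the term $\Phi_{-j}$ contains the factor $b((z_0-\xi_j)/h)$, so $\int|\Phi_{-j}|\,dz_0\le\delta h$. Expand $e^H$ and average over the sites outside $\{0\}\cup W$. This gives
$$\Psi(x,\theta^\circ)=c_g\,\delta\,b_\xi(x)+O(\delta h+\delta^2)$$
for almost every $x$, and hence for all $x$ by continuity. Now (i) follows from (3.1).

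*Proof of (ii).* Write $\mathrm{KL}_B$ for the divergence of $P_\xi$ from $P_0$ on the sites of $B$. Let $B$ be a box tiled by translates of $I_{\mathbf n}$. Relative entropy with respect to a product law is superadditive, so stationarity gives
$$\mathrm{KL}_{I_{\mathbf n}}\le\frac n{|B|}\,\mathrm{KL}_B .$$

Let $H_B$ be the sum of the $\Phi_i$ that involve only sites of $B$. Since $\int g=0$, $H_B$ has mean zero under $P_0$. Jensen's inequality gives $\int e^{H_B}dP_0\ge1$.

Let all sides of $B$ tend to infinity. Only $o(|B|)$ terms $\Phi_i$ cross its boundary, so the density of $P_\xi$ on $B$ is at most $\exp\{H_B+o(|B|)\}$. Hence $\mathrm{KL}_B\le|B|\,E_\xi\Phi_0+o(|B|)$, and
$$\mathrm{KL}_{I_{\mathbf n}}\le n\,E_\xi\Phi_0 .$$
Given the other sites, $g(Y_0)$ has mean $O(\delta)$. Also $E_\xi b_\xi(X_0)\le Ch^{|A|}$, because $X_0$ has a bounded density. Therefore $E_\xi\Phi_0\le C\delta^2h^{|A|}$, which proves (ii). ∎
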